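\documentclass[runningheads]{llncs}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\OO}{\ensuremath{\mathcal{O}}}
\renewcommand{\AA}{\ensuremath{\mathcal{A}}}
\newcommand{\CC}{\ensuremath{\mathcal{C}}}
\newcommand{\tCC}{{}^{t}\CC}
\newcommand{\Cclos}{\CC_{\mathsf{close}}}
\newcommand{\freq}{\mathcal{F}}
\newcommand{\db}{\mathit{db}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\defnt}[1]{\textbf{#1}}

\title{A Direct Proof of the Transposition Theorem\\
for Constrained Closed Pattern Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of the Transposition Theorem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When a database has many attributes and few objects, its closed itemsets can
be found by searching among sets of objects. Jeudy and Rioult showed that this
remains true under an arbitrary constraint. Their proof rests on the standard
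properties of the Galois connection.

We prove their theorem in a few lines from the definitions alone. The argument
adds one attribute to a closed itemset, checks one inclusion, and exchanges
rows and columns. It does not use the monotonicity of the Galois operators,
the identity $f\circ g\circ f=f$, or the existence of a closed set in each
equivalence class. The frequencies of the itemsets come out of the same
argument.
\end{abstract}

\section{Introduction}

A gene expression table may have thousands of columns and only a few dozen
rows. It is then much cheaper to enumerate sets of rows than sets of columns,
as was done by Pan et al.~\cite{carpenter} and by Rioult et al.~\cite{rbcb}.
Jeudy and Rioult~\cite{jr} extended the method to all constraints. Their main
result (Theorem~1 of~\cite{jr}) says that the closed itemsets satisfying a
constraint are the images of the closed object sets satisfying the transposed
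constraint. They give a version for formal concepts in~\cite{jr2}.

Behind this theorem lies the correspondence between the closed sets on the two
sides of a relation, which goes back to Birkhoff~\cite{birkhoff} and
Ore~\cite{ore}. It is the basis of formal concept analysis~\cite{gw} and of
closed itemset mining~\cite{pasquier}. The usual way to obtain it is to build
a closure operator on all sets, and then to restrict attention to the closed
ones. The proof printed in~\cite{jr} is short because it takes this theory as
given: it is recalled there, without proof, as Property~1.

\noindent This raises two questions:
\begin{enumerate}
\item The theorem speaks only of closed sets. Can it be proved without first
  constructing the closures of the other sets?
\item Which of the usual properties of the Galois connection then become
  unnecessary?
\end{enumerate}
We answer them in Sec.~\ref{sec:proof} and~\ref{sec:compare} respectively.
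The theorem was elementary to begin with, so the gain is modest. We claim only
a simpler route to it, built from familiar observations which are credited in
Sec.~\ref{sec:closed}.

Section~\ref{sec:def} fixes the notation and Sec.~\ref{sec:trans} recalls the
transposed constraint. Section~\ref{sec:closed} contains the proof and
compares it with the classical one, and Sec.~\ref{sec:conc} concludes.

\section{Definitions}
\label{sec:def}

All definitions are those of~\cite{jr}. Let $\AA$ be a set of
\defnt{attributes} and $\OO$ a set of \defnt{objects}; their subsets are
called \defnt{itemsets} and \defnt{object sets}. We fix a \defnt{database}
$\db\subseteq\AA\times\OO$, and say that $o$ \emph{has} $a$ when
$(a,o)\in\db$. Any of these sets may be empty or infinite.

\subsection{Constraints}

A \defnt{constraint} is any predicate on itemsets, or on object sets. It may
depend on the database, and nothing else is assumed about it.

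\subsection{Galois Operators and Closed Sets}

For an object set $O$ and an itemset $A$, put
\begin{align*}
f(O)&=\set{a\in\AA \mid \text{every object of $O$ has $a$}},\\
g(A)&=\set{o\in\OO \mid \text{$o$ has every attribute of $A$}}.
\end{align*}
The \defnt{frequency} of $A$ is $\freq(A)=|g(A)|$. Two itemsets are equivalent
when they have the same image under $g$, and two object sets when they have
the same image under $f$. A set is \defnt{closed} when it is the largest
member of its class. Explicitly:
\begin{itemize}
\item an itemset $A$ is closed if $g(B)=g(A)$ implies $B\subseteq A$;
\item an object set $O$ is closed if $f(P)=f(O)$ implies $P\subseteq O$.
\end{itemize}
We write $\Cclos(X)$ for ``$X$ is closed''. Transposing the database exchanges
attributes with objects, $f$ with $g$, and these two definitions with each
other.

\section{Constraint Transposition}
\label{sec:trans}

A constraint on itemsets is carried over to object sets by composing it
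with~$f$.

\begin{definition}[Transposed constraint~\cite{jr}]
The transpose of an itemset constraint $\CC$ is given by
$\tCC(O)=\CC(f(O))$.
\end{definition}

\begin{example}
In the running example of~\cite{jr}, where sets are written as strings, $o_1$
and $o_2$ have the attributes $a_1a_2a_3$, and $o_3$ has $a_2a_3a_4$. The
closed object sets $\emptyset$, $o_3$, $o_1o_2$, $o_1o_2o_3$ are sent by $f$
to the four closed itemsets $a_1a_2a_3a_4$, $a_2a_3a_4$, $a_1a_2a_3$,
$a_2a_3$. For $\CC(A)=(a_4\in A)$, the constraints $\tCC$ and $\CC$ select the
first two members of the respective lists.
\end{example}

\section{Closed Itemsets Mining}
\label{sec:closed}

We borrow two ideas. Testing closedness by adding one attribute at a time is
folklore in work on closed and free sets (see, e.g.,~\cite{bbr}). Obtaining
half of a statement by symmetry is customary for Galois connections~\cite{gw}.
The closest direct argument we know is that of Almirall and
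Tucci~\cite[Prop.~B.1]{at}, who show by comparing supports that a closed
pattern is the common part of the objects exhibiting it. This corresponds
to~\eqref{eq:one} below; their proposition does not deal with closed object
sets or with the converse.

\subsection{The Theorem and Its Proof}
\label{sec:proof}

\begin{theorem}[Jeudy and Rioult~\cite{jr}]
\label{th:main}
For every database and every itemset constraint $\CC$,
$$\set{A \mid \CC(A)\wedge\Cclos(A)}
 =\set{f(O) \mid \tCC(O)\wedge\Cclos(O)}.$$
\end{theorem}

\begin{proof}
Let $A$ be closed and put $O=g(A)$. For any attribute $a$, the set
$g(A\cup\set{a})$ consists of the objects of $O$ that have $a$. Hence
\begin{equation}
\label{eq:one}
a\in f(O)\iff g(A\cup\set{a})=g(A)\iff a\in A,
\end{equation}
the last step because $A$ is closed. So $f(O)=A$. Moreover $O$ is closed: if
$f(P)=A$, each object of $P$ has every attribute of $A$, that is,
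$P\subseteq O$.

Thus, for every closed $A$, the set $g(A)$ is closed and $A=f(g(A))$. By
symmetry, $f(O)$ is closed for every closed $O$. The closed itemsets are
therefore exactly the sets $f(O)$ with $O$ closed, and $\CC(f(O))$ is
$\tCC(O)$ by definition. \qed
\end{proof}

The mining problem of~\cite{jr} also asks for frequencies, and these need no
further work. The symmetry step gives $g(f(O))=O$ for every closed $O$. So
each solution $f(O)$ comes from exactly one closed object set, and
$\freq(f(O))=|O|$.

\subsection{Comparison with the Classical Argument}
\label{sec:compare}

Nothing in this subsection is needed for Theorem~\ref{th:main}.

The proof in~\cite{jr} first removes the condition that $O$ be closed, and
then identifies the closed itemsets with the images of arbitrary object sets.
To justify these two steps from the definitions, the classical argument
establishes the following facts, each with its mirror image:
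\begin{enumerate}
\item $P\subseteq g(f(P))$ for every $P$;
\item $g$ reverses inclusions;
\item $g\circ f\circ g=g$, by two inclusions drawn from 1 and 2;
\item $f(g(A))$ is the largest member of the class of $A$, for every $A$, by 1
  and 3;
\item $g(A)$ is closed for every $A$, by 3 and 4.
\end{enumerate}
Our proof keeps fact~1, which is the check that $P\subseteq O$. It omits
facts~2 and~3, and obtains 4 and 5 directly in the only case that matters,
that of a closed~$A$. The next example shows that facts 2--5 have not merely
been left implicit.

\begin{example}
The proof uses only two properties of $f$ and $g$, together with their mirror
images: fact~1, and the first equivalence of~\eqref{eq:one} with $O=g(A)$.
Consider the following pair of maps, which does not come from a database. Let
$\AA=\mathbb{N}$ and $\OO=\set{o}$. Let $f$ be constant with value $\AA$, and
let $g(A)$ be $\OO$ for infinite $A$ and $\emptyset$ for finite $A$.

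Both properties and their mirror images hold, since $f\circ g$ and $g\circ f$
always return the whole set and adding one element never changes an image. So
the proof of Theorem~\ref{th:main} applies. Yet facts 2--5 all fail:
$g(\AA)\not\subseteq g(\emptyset)$; $g(f(g(\emptyset)))\neq g(\emptyset)$; the
class of finite itemsets has no largest member; and $g(\emptyset)=\emptyset$
is not closed, being equivalent to $\OO$.
\end{example}

Some authors define the closed sets to be the fixed points of $f\circ g$ and
$g\circ f$. The theorem then reduces to a well-known substitution, valid for
any two maps: if $g(f(O))=O$ then $f(g(f(O)))=f(O)$, and symmetrically. This
does not by itself prove the theorem for the definition of~\cite{jr}, since it
moves the work to the equivalence of the two definitions, which is classically
read off from fact~4. Our proof covers both conventions. A closed $A$ is a
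fixed point by~\eqref{eq:one}. Conversely, if $A=f(g(A))$ and $g(B)=g(A)$,
then $B\subseteq f(g(B))=A$ by the mirror image of fact~1. The same holds for
object sets by symmetry.

\section{Conclusion}
\label{sec:conc}

The transposition theorem follows from one observation, applied to a database
and to its transpose: a closed itemset is recovered from its supporting
objects, and these form a closed set. Checking this requires no closure theory
and no finiteness assumption. The fact that $f$ and $g$ reverse inclusions
keeps its role in~\cite{jr}, where it makes transposed constraints usable for
pruning, but the proof of the theorem can do without it.

\end{document}
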